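\documentclass[12pt,preprint,amsmath,amssymb,prl]{revtex4}
\usepackage{amsthm}
\def\d{{\rm d}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Stability and speed of localized synfire chains\\ with fast synapses and weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A feedforward chain of noisy leaky integrate-and-fire neurons with Mexican-hat connectivity $W_0+W_1\cos\theta$ has been seen numerically to carry uniform and localized spike packets at different speeds. We prove this for the Fokker--Planck model, keeping the leak, the reset and the spontaneous firing. We assume that $W_0,W_1>0$, that one volley cannot make a neuron fire twice, that the synapses are sufficiently fast, and that the noise is sufficiently weak for the given synapses. The conditions on the connectivity are explicit. If $h$ is the distance to threshold and $w_-$ the total inhibitory weight, both packets exist and are exponentially stable when $W_1<2W_0$ and $|2h-W_0|<w_-$. Everywhere in this region the localized packet is the slower one. The ordering follows from a spectral inequality for noise-free chains, valid for every log-concave postsynaptic potential and every even pattern whose symmetrized internal coupling is excitatory. In the limit without leak and noise, a synapse with two delays can reverse the ordering.
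\end{abstract}

\maketitle

Precisely timed spikes can carry information through the cortex only if their timing survives many noisy synapses. The synfire chain \cite{Abeles} is the standard proposal for how this happens. Simulations show that a volley of spikes in a homogeneous feedforward network approaches a packet of fixed shape \cite{Diesmann}, and synchronization along a chain has been observed with real neurons in vitro \cite{Reyes}. The packet has been studied by numerical integration of the Fokker--Planck equation \cite{Cateau}, by reduced descriptions of the response of a layer \cite{Kistler,Goedeke}, and by moment closure \cite{Hua}. Mathematical analyses of waves are available for deterministic oscillator chains \cite{Fernandez} and deterministic recurrent rings \cite{Avitabile}. We know of no proof that the chain of noisy leaky integrate-and-fire (LIF) neurons has a stable packet, even for homogeneous connections.

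Spatial structure allows a packet to carry a pattern. Hamaguchi, Okada and Aihara \cite{HOA,HOA2} arranged each layer on a ring with Mexican-hat connections and integrated the Fokker--Planck equation numerically. They found a multi-stable phase in which a uniform and a localized packet both propagate, the localized one more slowly. This leaves several questions. Are the packets true attractors? Where is the multi-stable phase? Is the localized packet synchronous? And is its slowness a law? The last point is not obvious, since a localized pattern leaves the inhibitory surround silent, and its center can receive more input than any neuron in the uniform packet.

In this letter we answer these questions for fast synapses, weak noise and single-spike volleys. Theorem~\ref{th:phases} gives the existence and nonlinear stability of both packets, and Theorem~\ref{th:speed} gives the speed law. Both rest on one observation. If the uniform packet is stable and the localized pattern has a stable width, then the coupling inside that pattern becomes excitatory once it is symmetrized under reflection. In a suitable limit the localized packet is therefore a front of a monotone bistable recursion, in which time plays the role of space and the layer index that of time.

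Several ingredients are classical. The equation for the width is Amari's \cite{Amari}. Fronts of scalar bistable recursions go back to Lui \cite{Lui}, and we adapt the counter-propagation argument used in \cite{FangZhao} and the squeezing method of \cite{FifeMcLeod,Chen}. Exponentiating spike times to obtain a linear relation is known from work on temporal coding \cite{Mostafa}. The main work is to restore the leak and the noise, since the leak destroys monotonicity and both perturbations are singular.

\bigskip
Model.-- We take the network of \cite{HOA} with infinitely many neurons per layer. Time is measured in units of the synaptic time constant, and voltage from the mean free potential of the spontaneous state. A neuron at position $\theta$ in layer $l$ obeys
\begin{align}
\d v&=\bigl(-\gamma v+I^l(\theta,t)\bigr)\d t+\sigma\sqrt{2\gamma}\,\d B_t,\label{eq:sde}\\
I^{l+1}(\theta,t)&=\int_{-\pi}^{\pi}\frac{\d\theta'}{2\pi}\,W(\theta-\theta')\int\d s\,\alpha(t-s)\bigl(r^l(\theta',s)-\nu\bigr),\\
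W(\theta)&=W_0+W_1\cos\theta,\qquad \alpha(t)=te^{-t}\,\mathbf 1_{t>0}.
\end{align}
When $v$ reaches $h>0$, the neuron fires and is reset to $h-V$, where $V>0$. The parameter $\gamma$ is the ratio of the synaptic to the membrane time constant, and $\sigma$ is the standard deviation of the free potential. The expected firing rate is $r^l$, and $\nu$ is its stationary value for $I=0$. Subtracting $\nu$ means that the spontaneous drive is counted as part of the constant input. Each layer is stationary at $t=-\infty$. The Fokker--Planck equation of \cite{HOA} is the forward equation of (\ref{eq:sde}), and we work with the process itself.

Let $w_\pm=\int\max(\pm W,0)\,\d\theta/2\pi$ be the total excitatory and inhibitory weights, so that $W_0=w_+-w_-$. We assume
\begin{equation}
W_0>0,\qquad W_1>0,\qquad w_+<h+V.\label{eq:single}
\end{equation}
The last inequality says that a layer in which each neuron fires once cannot drive a neuron of the next layer to fire twice.

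\bigskip
Theory.-- We describe a layer by its input potential $u(\theta,t)=\int_{-\infty}^te^{-\gamma(t-s)}I(\theta,s)\,\d s$. It consists of three order parameters,
\[
u(\theta,t)=u_0(t)+u_c(t)\cos\theta+u_s(t)\sin\theta .
\]
The postsynaptic potential is $\varepsilon(t)=\int_0^t\alpha(s)e^{-\gamma(t-s)}\d s$. With $H(t)=\int_0^t\alpha$ and $\gamma\le1$, it satisfies
\begin{equation}
0\le\varepsilon\le1,\quad \varepsilon'=\alpha-\gamma\varepsilon,\quad \int|\varepsilon'|\le2,\quad|\varepsilon''|\le2,\quad |\varepsilon(t)-e^{-\gamma t}H(t)|\le2\gamma.\label{eq:psp}
\end{equation}
For a small $\lambda>0$, fixed below, put
\[
|u|_\lambda=\sup_{\theta,t}e^{-\lambda t}|u(\theta,t)|,\qquad \|u\|=|u|_\lambda+|\partial_tu|_\lambda,\qquad S_su=u(\cdot,\cdot+s).
\]
Convergence in this norm implies uniform convergence on each half-line $t\le T$. The letters $C,c>0$ and $q\in(0,1)$ denote constants whose values may change.

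To define the response on the whole time axis, start from a stationary neuron with $I=0$ and spike times $t^{(j)}$. Then
\begin{equation}
v(t)=Y(t)-V\sum_{t^{(j)}\le t}e^{-\gamma(t-t^{(j)})},\qquad Y(t)=\sigma\sqrt{2\gamma}\int_{-\infty}^te^{-\gamma(t-s)}\d B_s .\label{eq:Y}
\end{equation}
For a bounded $C^1$ function $u(t)$ with $\|u\|<\infty$, the current $u'+\gamma u$ is square integrable on each half-line $(-\infty,t]$. Girsanov's formula gives a law $\P_u$ under which $v$ is driven by this current. Under $\P_u$ we have $Y=u+\sigma\xi$, where $\xi$ is a stationary Ornstein--Uhlenbeck process of variance one. The map $\Phi$ from one layer to the next is
\[
\Phi u(\theta,\cdot)=\int\frac{\d\theta'}{2\pi}W(\theta-\theta')N[u(\theta',\cdot)],\qquad N[u](t)=\E_u\sum_j\varepsilon(t-t^{(j)})-\frac\nu\gamma .
\]

A \emph{packet} with delay $\Delta_*$ is a nonzero solution of $S_{\Delta_*}\Phi u_*=u_*$. We call it \emph{stable} if the following holds. Whenever $u-u_*$ is small in $\|\cdot\|$, and uniformly small together with its time derivative, there are $\theta_\infty$ and $t_\infty$ with
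\begin{equation}
\|\Phi^lu(\cdot+\theta_\infty,\cdot+l\Delta_*+t_\infty)-u_*\|\le Cq^l\|u-u_*\|\qquad(l\ge1).\label{eq:stable}
\end{equation}
We call it \emph{unstable} if arbitrarily small perturbations leave a fixed neighborhood of its translates.

\medskip
\emph{The sharp limit.} Set $\gamma=\sigma=0$. A neuron now fires once, when $u$ first reaches $h$. Consider volleys in which the neurons that have fired by time $t$ form the arc $|\theta|\le a(t)$. We call the nondecreasing function $a$ the \emph{profile}. It produces the potential
\[
U[a](\theta,t)=\int\alpha(t-s)F(\theta,a(s))\,\d s,\qquad F(\theta,a)=\frac{W_0a+W_1\cos\theta\sin a}{\pi}.
\]
Write
\[
k(\theta,a)=\partial_aF=\frac{W_0+W_1\cos\theta\cos a}{\pi},\qquad f(a)=F(a,a)=\int_0^{2a}\frac{\d\theta}{2\pi}W(\theta).
\]
On the interval where $W(2a)<0$, if there is one, $f$ decreases from $(W_0+w_-)/2$ to $(W_0-w_-)/2$. Hence $f(a)=h$ has a root $a_*$ with $W(2a_*)<0$ exactly when $|2h-W_0|<w_-$. Our condition for a localized packet is
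\begin{equation}
|2h-W_0|<w_-\qquad\text{and}\qquad W(a_*)>0.\label{eq:L}
\end{equation}

The second inequality follows from the first if $W_1\le2W_0$. Indeed $\cos2a_*<-1/2$ in that case, so $|\cos a_*|<1/2$. It also follows from the first, for any $W_1$, if $V\le2h$. To see this, suppose that $W$ has a zero $a_m\in(\pi/2,a_*]$. Then $W(2a_*)<0$ forces $a_m<2\pi/3$, and so $W_1>2W_0$. This gives $h\le f(a_m)=W_0(a_m-\sin a_m)/\pi<0.4W_0$ and $w_+\ge F(0,2\pi/3)>1.2W_0$. Thus $w_+>3h$, contrary to (\ref{eq:single}).

Under (\ref{eq:L}), the equation $f=h$ has exactly one root $a_-<a_*$, and $f'(a_-)>0$. If $h<W_0$ it has a third root $a_+>a_*$. If $h\ge W_0$ we let $a_+$ be the zero of $W$ in $(\pi/2,\pi)$. Finally put
\[
\rho=\frac{\pi k(a_*,a_*)}{W_1\sin^2a_*}=1+\frac{W(2a_*)}{W_1\sin^2a_*}\in(0,1).
\]

For later use we allow more general synapses in the sharp limit. Call $\alpha$ \emph{regular} if it is a continuous probability density of finite variance that is positive exactly on $(0,\infty)$ and tends to zero at infinity.

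\begin{proposition}\label{pr:sharp}
In the sharp limit, assume (\ref{eq:single}) and (\ref{eq:L}), and let $\alpha$ be regular. There is a continuous profile $\bar a$ that is reproduced in each layer after a delay $\Delta>0$. It vanishes for $t\le0$ and increases strictly to $a_*$ on $(0,\infty)$. Put $\bar u=S_\Delta U[\bar a]$. If an initial profile has $a(-\infty)=0$ and $a_-<a(\infty)<a_+$, then the potentials $U^l$ of the following layers satisfy $S_{l\Delta+t_\infty}U^l\to\bar u$ uniformly, for some $t_\infty$. If $a(\infty)<a_-$, activity stops after finitely many layers.
\end{proposition}

\begin{proof}
\emph{Width.} Let $g(a)$ be the half-width of $\{\theta:F(\theta,a)\ge h\}$. The difference $g(a)-a$ has the sign of $f(a)-h$ on $(0,\pi)$, and $g=0$ near $0$. Choose $b\in(a_*,a_+)$ with $W(b)>0$. Then
\begin{equation}
k\ge c\ \text{ on }[0,b]^2,\qquad f<h\ \text{ on }(a_*,b].\label{eq:pos}
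\end{equation}
For a profile $a\le b$ and $\theta\in[0,b]$, the potential $U[a]$ is nondecreasing in $t$ and in $a$, and nonincreasing in $\theta$. It is at most $f(b)$ for $\theta\ge b$. The next profile $\Gamma a(t)$ is therefore the half-width of $\{U[a](\cdot,t)\ge h\}$. The map $\Gamma$ preserves order and commutes with shifts. Wherever $U[a](0,t)\ge h$, the coefficient of $\cos\theta$ is at least $(h-f(b))/2$. It follows that $\Gamma$ is continuous under pointwise convergence and that its images are equicontinuous.

We have $\Gamma a(\pm\infty)=g(a(\pm\infty))$. Final widths in $(a_-,b]$ thus converge to $a_*$, and those below $a_-$ reach zero. If $h\ge W_0$, we may take $b$ arbitrarily close to $a_+$. If $h<W_0$, the function $(\pi h-W_0a)/\sin a$ decreases strictly on $(0,\pi)$, by concavity of the sine. Then $F(\theta,a)<h$ implies $F(\theta,a')<h$ for $a'\le a$. So the final width follows the monotone map $g$ even for profiles that exceed $b$, and any width below $a_+$ eventually falls below $b$.

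\emph{Existence.} Fix $a'\in(a_-,a_*)$ and $d$ with $H(d)f(a')\ge h$. For $0<\beta<1$, the monotone map $a\mapsto\Gamma[a(\cdot/\beta)]$ lowers $a_*\mathbf 1_{t\ge0}$ and raises $a'\mathbf 1_{t\ge d/(1-\beta)}$. Iteration gives a continuous fixed point $a_\beta$ between them. Let $t_\beta<t'_\beta$ be times at which it equals $a_-/2$ and $a'$, chosen so that $0\le(1-\beta)t_\beta\le(1-\beta)t'_\beta\le d$. Center $a_\beta$ at each of these times and let $\beta\to1$ along a subsequence. We obtain two profiles that are reproduced with delays $\Delta_1=\lim(1-\beta)t_\beta$ and $\Delta_2=\lim(1-\beta)t'_\beta$, where $\Delta_1\le\Delta_2$. Their limits at $\pm\infty$ lie in $\{0,a_-,a_*\}$. Either one of them joins $0$ to $a_*$, or the first joins $0$ to $a_-$ and the second joins $a_-$ to $a_*$.

We exclude the latter case. Since $f'(a_-)>0$, linearizing $F$ at $(a_-,a_-)$ gives $\kappa>1$ and $\eta>0$ such that, for $0\le x\le\eta$,
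\[
\Gamma[a_-+x]\ge a_-+\kappa\,\alpha*x,\qquad\Gamma[a_--x]\le a_--\kappa\,\alpha*x.
\]
Let $X_i$ be independent with density $\alpha$. Write the second profile as $a_-+x$, and choose $t$ with $0<x(t)\le\eta\kappa^{-n}$. Starting from $x\ge x(t)\mathbf 1_{[t,\infty)}$ and iterating $n$ times gives
\[
1\ge\kappa^n\,\P(X_1+\dots+X_n\le n\Delta_2).
\]
By the central limit theorem, $\Delta_2<\E X_1$. In the same way the first profile gives $1\ge\kappa^n\P(X_1+\dots+X_n\ge n\Delta_1)$, so $\Delta_1>\E X_1$. This contradicts $\Delta_1\le\Delta_2$.

We thus have a profile $\bar a$ from $0$ to $a_*$, with some delay $\Delta$. It vanishes at early times because $h>0$. Shift it so that $\bar a(t)>0$ exactly for $t>0$. Then $\bar u(0,0)=h$, which forces $\Delta>0$. For $\theta\in[0,b]$, the derivative
\[
\partial_t\bar u(\theta,t)=\int\alpha(t+\Delta-s)k(\theta,\bar a(s))\,\d\bar a(s)
\]
is continuous, is positive exactly for $t>-\Delta$, and tends to zero at infinity. Hence $\bar a$ increases strictly on $(0,\infty)$, and $\bar a(s)\ge c\sqrt s$ for small $s>0$.

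\emph{Convergence.} Here inequalities between potentials refer to $\theta\in[0,b]$. Let $a_u(t)=\sup\{\theta\le b:u(\theta,t)\ge h\}$, or $0$ if there is no such $\theta$, and let $\Psi u=S_\Delta U[a_u]$. The monotone map $\Psi$ fixes $\bar u$, and its linearization there is
\begin{equation}
Lz(\theta,t)=\int_0^\infty\alpha(t+\Delta-s)\,\frac{k(\theta,\bar a(s))\,z(\bar a(s),s)}{\bar u_c(s)\sin\bar a(s)}\,\d s,\qquad L\,\partial_t\bar u=\partial_t\bar u.\label{eq:lin}
\end{equation}
Put $\omega(\theta)=k(\theta,a_*)$. We have $\Psi(\bar u\pm\delta\omega)=\bar u\pm\delta L\omega+o(\delta)$ uniformly, because the difference quotients of $a_u$ converge in $L^1(-\infty,1)$ and uniformly on $[1,\infty)$. Moreover $L\omega\to\rho\omega$ as $t\to\infty$, and $L\omega$ is continuous and vanishes for $t\le-\Delta$. So $L\omega\le\frac12(1+\rho)\omega+C\partial_t\bar u$. For small $\delta$ this gives $\Psi(\bar u+\delta\omega)\le S_{C\delta}\bar u+q\delta\omega$. By iteration,
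\begin{equation}
u\le S_s\bar u+\delta\omega\quad\Longrightarrow\quad\Psi^lu\le S_{s+C_0\delta}\bar u+q^l\delta\omega\label{eq:squeeze}
\end{equation}
for a constant $C_0$. The corresponding lower bound holds too.

Let $u^l=S_{l\Delta}U^l$. The final widths converge to $a_*$, so some $u^l$ lies between $S_{-s}\bar u-\delta\omega$ and $S_s\bar u+\delta\omega$ for large $s$. By (\ref{eq:squeeze}) and equicontinuity, the sequence is precompact in the uniform norm. Its set of limit points is invariant under $\Psi$. There is a least $s$ such that all limit points lie below $S_s\bar u$, and we shift time so that $s=0$. If $\bar u$ is a limit point, (\ref{eq:squeeze}) and its lower counterpart give $u^l\to\bar u$.

Otherwise, a limit point $u$ has $a_u<\bar a$ near some $s_0>0$. Then $\Psi u<\bar u$ for $t>s_0-\Delta$, so $a_{\Psi u}<\bar a$ for $t>\max(0,s_0-\Delta)$. After finitely many steps we have a limit point $u$ with $u<\bar u$ for all $t>-\Delta$. Outside a compact subinterval of $(-\Delta,\infty)$ we have $\partial_t\bar u\le\omega/4C_0$. Hence $u\le S_{-\eta}\bar u+\eta\omega/4C_0$ for small $\eta>0$, and some $u^l$ satisfies $u^l\le S_{-\eta}\bar u+\eta\omega/2C_0$. By (\ref{eq:squeeze}) all limit points lie below $S_{-\eta/2}\bar u$. This contradicts the choice of $s$.
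\end{proof}

From now on $\alpha(t)=te^{-t}$ unless stated otherwise. Under (\ref{eq:L}) we fix $\lambda>0$ with $\rho e^{\lambda\Delta}<1$.

\begin{lemma}\label{le:gap}
Assume (\ref{eq:L}). There is a linear functional $\ell$ on even potentials with $\ell(\partial_t\bar u)=1$, $\ell(Lz)=\ell(z)$ and
\[
|L^nz-\ell(z)\,\partial_t\bar u|_\lambda\le Cq^n|z|_\lambda .
\]
It is bounded for $|\cdot|_\lambda$, and continuous under pointwise convergence on $|\cdot|_\lambda$-bounded sets.
\end{lemma}

\begin{proof}
We use Harris' theorem \cite[Theorems 1.2 and 3.2]{HM} in the following form. Suppose that a Markov kernel $P$ satisfies $P\mathcal V\le q\mathcal V+C$ for some $\mathcal V\ge0$. Suppose also that on each sublevel set of $\mathcal V$ the laws $P(t,\cdot)$ dominate a common nonzero measure. Then $P$ has an invariant law $\pi_*$ with $\pi_*(\mathcal V)<\infty$, and $P^n\to\pi_*$ exponentially as operators for the norm $\sup|\varphi|/(1+\mathcal V)$.

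By (\ref{eq:lin}), $Lz$ depends only on the edge values $z(\bar a(t),t)$, $t\ge0$. Divide these by the positive bounded function $x(t)=\partial_t\bar u(\bar a(t),t)$. Since $L\partial_t\bar u=\partial_t\bar u$, the operator $L$ becomes a Markov kernel $P$ on $[0,\infty)$. Take $\mathcal V=e^{\lambda t}/x(t)$. Then $\limsup_{t\to\infty}P\mathcal V/\mathcal V\le\rho e^{\lambda\Delta}<1$, and $P\mathcal V$ is locally bounded. Sublevel sets of $\mathcal V$ are bounded, and for bounded $t$ the density of $P(t,\cdot)$ is bounded below on $[\Delta/4,\Delta/2]$. Harris' theorem gives the estimate for the edge values, with $\ell(z)=\int z(\bar a(t),t)\,x(t)^{-1}\pi_*(\d t)$. One more application of $L$ gives it for all $(\theta,t)$.
\end{proof}

\medskip
\emph{One noisy neuron.} The next lemma removes the reset and the spontaneous spikes. The remainder is small and also has a small Lipschitz constant.

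\begin{lemma}\label{le:neuron}
Fix $\gamma\in(0,1]$, an interval $J=[t_-,t_+]$, and constants $K>0$ and $0<c_0<h$. Consider a convex set of $C^1$ inputs $u(t)$ with $\|u\|<\infty$, $|u|,|u'|\le K$, and
\begin{equation}
u(t)\le h-c_0\ \text{ off }J,\qquad u(t)-Ve^{-\gamma(t-t_-)}\le h-c_0\ \text{ on }J.\label{eq:S}
\end{equation}
Let $\tau\in J\cup\{\infty\}$ be a stopping time of $Y|_J$. Suppose that, for each such $u$, it equals the first time in $J$ with $Y\ge h$ whenever $\sup_J|Y-u|\le c_0/2$. Write $N[u](t)=\E_u\varepsilon(t-\tau)+R[u](t)$. Then for small $\sigma$,
\begin{gather*}
|R[u]|+|R[u]'|\le C\sigma^2,\qquad\|R[u]\|\le C\sigma(1+\|u\|),\qquad\|R[u]-R[\tilde u]\|\le C\sigma\|u-\tilde u\|,\\
|N[u]''(t)|\le2\cdot\mathbf 1_{t\ge t_-}+C\sigma(1+\|u\|)e^{\lambda t}\quad\text{a.e.},
\end{gather*}
where $C$ does not depend on $\sigma$, $u$, $\tilde u$ or $\tau$. If $u\le h-c_0$ everywhere, then $\|N[u]\|\le C\sigma\|u\|$.
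\end{lemma}

\begin{proof}
If a unit time interval contains $n\ge1$ spikes, (\ref{eq:Y}) shows that $Y\ge h+(n-1)Ve^{-\gamma}$ somewhere in it. We apply the Gaussian tail bound for the supremum of $\xi$. The number of spikes in $J$ is then bounded in $L^4$, and the number in any unit interval off $J$ is at most $Ce^{-c/\sigma^2}$ in $L^4$. Since $\varepsilon,\varepsilon',\varepsilon''$ decay exponentially, the spikes off $J$ contribute $O(e^{-c/\sigma^2})$ in $L^4$ to each sum below. Likewise $\nu=O(e^{-c/\sigma^2})$.

Outside an event of probability $Ce^{-c/\sigma^2}$, we have $\sup_J|Y-u|\le c_0/2$, and the reset term in (\ref{eq:Y}) at time $t_-$ is at most $\sigma^{20}$. Then (\ref{eq:S}) allows at most one spike in $J$. That spike does not precede $\tau$, and it occurs by the time $Y$ reaches $h+\sigma^{20}$. After $\tau$, the process $Y$ is $\sigma\sqrt{2\gamma}$ times a Brownian motion plus a bounded drift. By the reflection principle, it fails to gain $\sigma^{20}$ within a time $\sigma^{20}$ with probability $O(\sigma^9)$. H\"older's inequality now shows that
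\[
G_t=\sum_j\varepsilon(t-t^{(j)})-\varepsilon(t-\tau)
\]
has $L^2(\P_u)$ norm at most $C\sigma^2$, uniformly in $t$. The same holds with $\varepsilon'$ in place of $\varepsilon$. This proves the first bound.

The variable $G_t$ depends only on the past of $t$. By Girsanov's formula,
\[
\frac{\d}{\d\eta}\E_{u+\eta z}G_t=\E_{u+\eta z}[G_tZ_t],\qquad\E Z_t^2=\frac1{2\gamma\sigma^2}\int_{-\infty}^t(z'+\gamma z)^2\le\frac{Ce^{2\lambda t}\|z\|^2}{\sigma^2},
\]
where $Z_t$ is a centered Gaussian variable. The Cauchy--Schwarz inequality gives the Lipschitz bound.

For $t<t_-$, use the same formula along the segment from $0$ to $u$, whose points lie below $h-c_0$ up to time $t$. Since $N[0]=0$, this bounds $N[u]$ and its first two derivatives by $C\sigma\|u\|e^{\lambda t}$. If $u\le h-c_0$ everywhere, it does so for all $t$. For $t\ge t_-$, the remaining bounds follow from the first one and from the fact that $J$ contains at most $1+C\sigma^2$ spikes on average.
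\end{proof}

We need one more fact about the noise. Suppose that $u'\ge c$ on $[t_-,t']$, and let $m(s)=\max_{[t_-,s]}(u+\sigma\xi)$. Stationarity of $\xi$ gives $\P(m(s)>y)\le\P(m(s+x/c)>y+x)$ when $s+x/c\le t'$. Integrating in $s$, we obtain for all $y$, all $x>0$ and all $\sigma$
\begin{equation}
\int_{t_-}^{t'}\P\bigl(y<m(s)\le y+x\bigr)\,\d s\le x/c.\label{eq:anti}
\end{equation}

\bigskip
Results.-- We first determine which packets are stable, and then compare their speeds. Define $\Delta_{\rm u}$ by $W_0H(\Delta_{\rm u})=h$ when $W_0>h$, and write $\Delta_{\rm loc}=\Delta$ for the delay in Proposition~\ref{pr:sharp}.

\begin{theorem}\label{th:phases}
Fix $W_0,W_1,h,V$ satisfying (\ref{eq:single}). There are $\gamma_0>0$ and $\sigma_0(\gamma)>0$ such that the following holds for $0<\gamma<\gamma_0$ and $0<\sigma<\sigma_0(\gamma)$. Limits are taken as $\sigma\to0$ and then $\gamma\to0$.

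(a) If $W_0>h$, there is a packet that does not depend on $\theta$. It is stable if $W_1<2W_0$ and unstable if $W_1>2W_0$. Its delay tends to $\Delta_{\rm u}$, and in the limit all its neurons fire simultaneously.

(b) If (\ref{eq:L}) holds, there is a stable localized packet, whose delay tends to $\Delta_{\rm loc}$. In the limit, on bounded time intervals, a neuron with $|\theta|>a_*$ is silent, and a neuron with $|\theta|<a_*$ fires once, at time $T(\theta)=\bar a^{-1}(|\theta|)$, where $T(0)=0$.

(c) Assume (\ref{eq:L}). Drive the chain with the rate $\nu+(r_0+r_1\cos\theta)p(t)$, where $p$ is a Gaussian density, $0<r_1\le r_0$ and $W_0r_0+W_1r_1/2<h+V$. Let $a^0$ be the half-width of the arc on which $W_0r_0+\frac12W_1r_1\cos\theta>h$. If $a_-<a^0<a_+$, the activity converges exponentially in $\|\cdot\|$ to a translate of the localized packet. If $a^0<a_-$, it converges to the spontaneous state. In this part $\gamma_0$ and $\sigma_0$ also depend on the input.
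\end{theorem}

In particular, both packets are stable in the region
\begin{equation}
W_1<2W_0,\qquad|2h-W_0|<w_-=\frac1\pi\Bigl(\sqrt{W_1^2-W_0^2}-W_0\arccos\frac{W_0}{W_1}\Bigr),\label{eq:multi}
\end{equation}
where necessarily $W_1>W_0>h$. This gives the multi-stable phase in closed form. The two packets also differ in their synchrony. The function $T$ increases strictly with $|\theta|$ and diverges at $a_*$, so the localized packet keeps a spread of spike times as the noise vanishes.

The inequality $|2h-W_0|<w_-$ cannot be relaxed for arc-shaped packets of the sharp limit. Indeed, $F(\theta,\cdot)$ increases on $[0,\theta]$, and slightly beyond, if $\theta\le\pi/2$, and it is convex if $\theta\ge\pi/2$. So the final width $a\in(0,\pi)$ of such a packet solves $f(a)=h$, and nearby widths evolve by $g$. If $|2h-W_0|>w_-$, then $g'(a)=1+W(2a)/(W_1\sin^2a)>1$, and the width is unstable.

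\medskip
\emph{Proof of (a).} Fix a small $\gamma$, and let $\Delta_\gamma$ be the first time at which $W_0\varepsilon=h$. Then $\Delta_\gamma\to\Delta_{\rm u}$ as $\gamma\to0$. The function $U(t)=W_0\varepsilon(t+\Delta_\gamma)$ has $U(0)=h$ and $U'(0)>0$.

Take $J=[-\eta,t_+]$, where $\eta$ is small and $U\le h/2$ after $t_+$. Let $\tau$ be the smaller of $\eta$ and the first passage time in $J$. Consider potentials with $\|u-U\|\le\delta$, $\sup|u-U|\le\delta'$ and $|\partial_tu|\le K$, where $\delta\ll\delta'\ll\eta$. Lemma~\ref{le:neuron} applies to each $u(\theta,\cdot)$, by (\ref{eq:psp}) and $W_0<h+V$. In this proof $o(1)$ refers to the limits $\sigma,\delta,\delta',\eta\to0$, in that order. Since $\tau\to0$ in probability, $\|N[u]-\varepsilon\|=o(1)$.

For one neuron, let $z=u-\tilde u$. We have $\E\varepsilon(t-\tau)=\int\varepsilon'(t-s)\P(\tau\le s)\,\d s$. By (\ref{eq:anti}), this term changes by at most $C\sup_{[-\eta,\eta]}|z|$ in norm. Therefore
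\begin{equation}
\|N[u]-N[\tilde u]\|\le C|z(0)|+o(1)\|z\|.\label{eq:ulip}
\end{equation}
Suppose that $|\tilde u''|_\lambda\le C$, as is true for images under $\Phi$. Put $\kappa=z(0)/U'(0)$. Then $u-S_\kappa\tilde u$ has norm $O(\|z\|)$, and its value at $t=0$ is $o(1)\|z\|$. Since $N$ commutes with shifts, (\ref{eq:ulip}) gives
\[
N[u]-N[\tilde u]=S_\kappa N[\tilde u]-N[\tilde u]+o(1)\|z\|.
\]
At times $\Delta_\gamma+o(1)$ this equals $\kappa\varepsilon'(\Delta_\gamma)+o(1)\|z\|=z(0)/W_0+o(1)\|z\|$.

Let $\hat\Phi u=S_{\Delta_\gamma+s(u)}\Phi u$, where the small shift $s(u)$ makes the ring average at $t=0$ equal to $h$. Suppose that $u$ and $\tilde u$ have this normalization. Then $z(\cdot,0)$ is a pure first harmonic, on which $W$ acts as multiplication by $W_1/2$. Thus $s(u)-s(\tilde u)=o(1)\|z\|$, and $\hat z=\hat\Phi u-\hat\Phi\tilde u$ satisfies
\[
\hat z(\theta,0)=\frac{W_1}{2W_0}z(\theta,0)+o(1)\|z\|,\qquad\|\hat z\|\le C\max_\theta|z(\theta,0)|+o(1)\|z\|.
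\]
Also $\hat\Phi U\to U$ as $\sigma\to0$. The uniform bounds on $u$ are reproduced, since $\sup|\hat\Phi u-U|\le C\delta$ for small $\sigma$.

On potentials that do not depend on $\theta$ we have $z(\cdot,0)=0$. There $\hat\Phi$ contracts a small ball, and its fixed point is the packet. If $W_1<2W_0$, then $\hat\Phi$ contracts all normalized perturbations in the norm $\max_\theta|z(\theta,0)|+c\|z\|$, for small $c$. The shifts are Lipschitz in $u$, so their deviations are summable, and (\ref{eq:stable}) follows. If $W_1>2W_0$, the cone $\|z\|\le C'\max_\theta|z(\theta,0)|$ is invariant for large $C'$. In this cone the first harmonic grows geometrically until the solution leaves a fixed neighborhood. \qed

\medskip
\emph{Proof of (b).} The first three steps construct the packet and prove stability under even perturbations. The last two treat odd perturbations.

\emph{Step 1: a neighborhood.} Fix a large $K$, and take $b>a_*$ close to $a_*$. Let $\mathcal U$ be the closed convex set of even $C^1$ potentials with $\|u-\bar u\|\le\delta$ and
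\begin{equation}
|u-e^{-\gamma t}\bar u|\le K(b-a_*),\qquad|\partial_tu|\le K,\qquad u(b,t)\le\tfrac12\bigl(h+f(b)\bigr).\label{eq:U}
\end{equation}
It contains $e^{-\gamma t}\bar u$ for small $\gamma$. In Steps 1--3, $o(1)$ refers to the limits $\sigma\to0$, $\gamma\to0$, $\delta\to0$, $b\downarrow a_*$, in that order, and constants do not depend on these four parameters. The remainders in Lemma~\ref{le:neuron} are $o(1)$ because $\sigma\to0$ first.

Take $J=[-\Delta/2,\gamma^{-1}\log(2w_+/h)]$. Since $\bar u\le w_+<h+V$ and $\bar u(0,-\Delta/2)<h$, condition (\ref{eq:S}) holds for each $u(\theta,\cdot)$. Moreover $u_c\ge c$ on $J$. Let $\tau_\theta$ be the first passage time in $J$, with two changes. Put $\tau_\theta=\infty$ for $|\theta|>b$, and replace $\tau_\theta$ by $\min(\tau_\theta,1)$ for $|\theta|\le a_1:=\bar a(1)/2$. Neither change has any effect when $\sup_J|\sigma\xi|$ is small, so Lemma~\ref{le:neuron} applies. Write $\Phi_1$ for the part of $\Phi$ that comes from the terms $\E\varepsilon(t-\tau_\theta)$.

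Only expectations enter $\Phi_1$, so we may use the same path $\xi$ for all $\theta$. Put
\[
y(s)=\frac{h-\sigma\xi(s)-u_0(s)}{u_c(s)},
\]
and let $s^*=s^*(s)$ be the last minimizer of $y$ on $J\cap(-\infty,s]$. The set $\{\theta:\tau_\theta\le s\}$ is an arc. Its half-width $a(s)$ solves $\cos a=y(s^*)$, clipped to $[0,b]$ for $s<1$ and to $[a_1,b]$ for $s\ge1$. We put $a(s)=0$ for $s<t_-$. Then
\begin{equation}
\Phi_1u(\theta,t)=\int\varepsilon'(t-s)\,\E F(\theta,a(s))\,\d s=\E\int\varepsilon(t-s)k(\theta,a(s))\,\d a(s).\label{eq:main}
\end{equation}
We have $a(s)\to\bar a(s)$ in probability for each $s$, and $s^*(s)\to s$ in probability for each $s>0$. Both limits are uniform over $\mathcal U$ and hold already at fixed $b$. By (\ref{eq:psp}), it follows that $\|S_\Delta\Phi u-\bar u\|=o(1)$.

Since $\ell(\partial_t\bar u)=1$, there is a unique small $s(u)$ for which $\hat\Phi u:=S_{\Delta+s(u)}\Phi u$ lies in the slice $\Sigma=\{u:\ell(u-\bar u)=0\}$. The potential $\hat\Phi u$ satisfies (\ref{eq:U}) with room to spare. For the first bound, use (\ref{eq:psp}) and $\sup_s\E|a(s)-\bar a(s)|\le2(b-a_*)$, which holds for small $\delta,\gamma,\sigma$ because $a$ is monotone. The second follows from $|\varepsilon'|\le1$. For the third, (\ref{eq:pos}) and $\varepsilon\le1$ give $\Phi_1u(b,t)\le f(b)$.

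\emph{Step 2: the derivative.} A continuous Gaussian process on a compact interval, all of whose increments have positive variance, almost surely has a unique minimizer \cite[Lemma 2.6]{KP}. This applies to $y$. The minimum of $y$ has no atoms, since the Cameron--Martin shift of $\xi$ along $u_c$ translates it. The derivative of a minimum is the derivative at the minimizer, so for even $z$
\begin{equation}
D\Phi_1(u)z(\theta,t)=\int\varepsilon'(t-s)\,\E\Bigl[\chi(s)\,\frac{k(\theta,a(s))\,z(a(s),s^*)}{u_c(s^*)\sin a(s)}\Bigr]\d s,\label{eq:der}
\end{equation}
where $\chi(s)$ indicates that $a(s)$ lies strictly inside its clipping interval.

To justify differentiation under the integrals we must control $\chi/\sin a$. It is bounded for $s\ge1$. For $s<1$ we have $\sin a(s)\ge c\sqrt{m(s)-h}>0$ on $\{\chi=1\}$, where $m$ is the running maximum of $u(0,\cdot)+\sigma\xi$. Since $\partial_tu(0,\cdot)\ge c$ on $[t_-,1]$, (\ref{eq:anti}) bounds $\chi/\sin a$ in $L^{3/2}(\d s\,\d\P)$ on that interval, uniformly over $\mathcal U$ and the parameters. This uniform integrability justifies (\ref{eq:der}), and also its integrated form along segments in $\mathcal U$.

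Because $s^*\le s$, it follows that $\Phi$ has a bounded Lipschitz constant on $\mathcal U$. The second-derivative bound in Lemma~\ref{le:neuron} makes $s\mapsto S_s\Phi u$ Lipschitz. So $s(u)$ and $\hat\Phi$ have bounded Lipschitz constants too. Any fixed number of iterates stays in a set of the same form as $\mathcal U$, with a larger $\delta$ that still tends to zero.

\emph{Step 3: contraction.} We claim that, for some fixed $n$, the map $\hat\Phi^n$ has Lipschitz constant at most $1/2$ on $\mathcal U\cap\Sigma$ once the parameters are small. Take any sequence of parameters that realizes the iterated limit, and pairs $u\ne\tilde u$ in $\mathcal U\cap\Sigma$. The functions
\[
z^l=\frac{\hat\Phi^lu-\hat\Phi^l\tilde u}{\|u-\tilde u\|}
\]
are bounded in $\|\cdot\|$ for each $l$. Along a subsequence they converge locally uniformly to limits $\zeta^l$ with $\ell(\zeta^l)=0$. By uniform integrability, the expectation in (\ref{eq:der}) converges in $L^1_{\rm loc}(\d s)$ to the fraction in (\ref{eq:lin}). So, before the correction of the shifts, the next normalized difference tends to $L\zeta^l$. As $\ell(L\zeta^l)=0$, the two shifts differ by $o(1)\|u-\tilde u\|$. Hence $\zeta^{l+1}=L\zeta^l$, and Lemma~\ref{le:gap} gives $|\zeta^l|_\lambda\le Cq^l$.

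It remains to control late times. Put $p_l=\limsup\sup_te^{-\lambda t}|z^l(a_*,t)|$, where the upper limit is along the subsequence. Let $M$ be large. With probability tending to one, for all $s\ge M$, the half-width $a(s)$ is close to $a_*$ and $s^*\ge M-1$. Also
\begin{equation}
h=u(a(s),s^*)+\sigma\xi(s^*)\le e^{-\gamma s^*}F(a(s),a_*)+K(b-a_*)+o(1),\label{eq:late}
\end{equation}
so $e^{-\gamma s^*}$ is close to one. By (\ref{eq:U}), $u_c(s^*)\sin a(s)$ is then close to $W_1\sin^2a_*/\pi$. All these errors vanish as $M\to\infty$. On the exceptional event the denominator in (\ref{eq:der}) is still bounded below.

For $s\ge M$, the expectation in (\ref{eq:der}) with $z=z^l$ is therefore at most $\rho p_le^{\lambda s}$ in absolute value at $\theta=a_*$, and at most $Cp_le^{\lambda s}$ at every $\theta$. The errors are multiples of $e^{\lambda s}$ that vanish along the subsequence as $M\to\infty$. The times $s<M$ contribute at most $C|\zeta^l|_\lambda$ to the limiting norm. Their contribution is bounded in $t$, so it disappears after multiplication by $e^{-\lambda t}$ as $t\to\infty$. Since $\int|\varepsilon'(x)|e^{-\lambda x}\d x\le1+\gamma/\lambda$, we obtain
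\[
p_{l+1}\le\max\bigl(|\zeta^{l+1}|_\lambda,\ \rho e^{\lambda\Delta}p_l\bigr),\qquad\limsup\|z^{l+1}\|\le C\bigl(|\zeta^l|_\lambda+p_l\bigr).
\]
Both sequences decay geometrically, with constants that do not depend on the chosen sequence of parameters. This proves the claim.

Now fix $b$ and $\delta$. Each iterate of $e^{-\gamma t}\bar u$ under $\hat\Phi$ tends to $\bar u$ as $\sigma,\gamma\to0$. So $\hat\Phi^n$ maps $\mathcal U\cap\Sigma$ into itself, and its unique fixed point $u_*$ tends to $\bar u$. The potential $\hat\Phi u_*$ is another fixed point in that set, so $\hat\Phi u_*=u_*$. This is the packet. Its delay is $\Delta_*=\Delta+s(u_*)\to\Delta$, and the description of its spikes follows from $a(s)\to\bar a(s)$ and the proof of Lemma~\ref{le:neuron}. For $u\in\mathcal U$ with $\|u-\bar u\|\le c\delta$, we have
\begin{equation}
\|\hat\Phi^lu-u_*\|+|s(\hat\Phi^lu)-s(u_*)|\le Cq^l\|u-u_*\|.\label{eq:even}
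\end{equation}

\emph{Step 4: odd perturbations.} An odd perturbation displaces the early and the late spikes of the packet by different angles. The argument of Step 3 fails here, because the late-time factor $\rho$ is replaced by $1$. We show instead that the leak ends the packet after a time $O(\log(1/\gamma))$, and that the displacements are averaged over this interval.

Keep $b$ and $\delta$ fixed and sufficiently close to $a_*$ and $0$. Now $o(1)$ refers to $\sigma\to0$ at fixed small $\gamma$. The definition of $\Phi_1$ through $\tau_\theta$ makes sense for potentials that are not even. Let $\mathcal L$ be the derivative of $S_{\Delta_*}\Phi_1$ at $u_*$. It preserves parity. Write an odd perturbation on $J$ as $u_c(t)\varphi(t)\sin\theta$, where $u_c$ belongs to $u_*$. The response of neuron $\theta'$ is $\sin\theta'$ times its response to the perturbation $u_c\varphi$, which changes $a(s)$ by $\chi\varphi(s^*)/\sin a$. Integration against $W_1\sin\theta\sin\theta'$ gives
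\begin{equation}
\mathcal L(u_c\varphi\sin\theta)=\frac{W_1}\pi\sin\theta\int\varepsilon'(t+\Delta_*-s)\,\E\bigl[\chi(s)\sin a(s)\,\varphi(s^*(s))\bigr]\d s.\label{eq:odd}
\end{equation}
This operator is bounded uniformly in $\sigma$. By (\ref{eq:main}), it fixes $u_c\sin\theta$ up to $o(1)$.

It suffices to prove stability along a subsequence of every sequence $\sigma\to0$. We may therefore assume that $u_*\to u$ in $C^1_{\rm loc}$ and $\Delta_*\to\Delta_\gamma$. Then $a(s)$ tends to a deterministic function, again written $a(s)$, and $u$ is a noise-free packet with current
\[
I(\theta,t)=(\partial_t+\gamma)u=\int\alpha(t+\Delta_\gamma-s)k(\theta,a(s))\,\d a(s).
\]
The outermost neuron reaches threshold, so $h\le f(a(\infty))$ and $a(\infty)\le a_*$. Consequently $a\to\bar a$ uniformly as $\gamma\to0$. In the next estimates the constants do not depend on $\gamma$.

For almost every $t$ with $a'(t)\ne0$, we have $u(a(t),t)=h$ and $a'=(I(a,t)-\gamma h)/(u_c\sin a)$. By the argument of (\ref{eq:late}), the denominator is close to $W_1\sin^2a_*/\pi$ once $t$ exceeds a large constant $M_0$. Integrate from $t\ge M_0$ to infinity, and split the integral defining $I$ at $s=t$. Since $1-H(x)\le C\alpha(x)$ for $x\ge\Delta/2$, we get
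\[
a(\infty)-a(t)\le\frac{1+\rho}2\bigl(a(\infty)-a(t)\bigr)+C\int_{s\le t}\alpha(t+\Delta_\gamma-s)\,\d a(s).
\]
By (\ref{eq:pos}), $a(\infty)-a(t)\le CI(\theta,t)$ for all $\theta\in[0,b]$. The same splitting now gives
\begin{equation}
\int_t^\infty I(\theta,t')\,\d t'\le C_1I(\theta,t)\qquad(t\ge M_0,\ \theta\in[0,b]).\label{eq:tail}
\end{equation}
In particular the left side decays like $e^{-t/C_1}$.

Let $t_0$ be the time at which $a$ becomes positive, and let $t_1$ be the first later time with $I(a(t),t)=\gamma h$. As $\gamma\to0$, we have $t_0\to0$ and $t_1\to\infty$. Since $I\ge c\gamma$ on $[t_0,t_1]$, the exponential decay gives $t_1\le C\log(1/\gamma)$. On $[t_0,t_1)$ the noise-free $y$ decreases strictly, because $y'=-(I(a,t)-\gamma h)/u_c$. After $t_1$, (\ref{eq:tail}) gives
\[
u(a(t_1),t)\le he^{-\gamma(t-t_1)}+C_1\gamma h,
\]
which is less than $h$ for $t\ge t_1+2C_1$. At these times $y(t)>y(t_1)$. Put $t_2=t_1+2C_1+1$. For any fixed $\eta'>0$ and each $s>t_0$, the noisy minimizer $s^*(s)$ therefore agrees, with probability $1-o(1)$, with
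\[
\hat s(s)=\max\bigl\{\min(s,t_1)-\eta',\ \min(s^*(s),t_2)\bigr\}.
\]

Define a Markov kernel $Q$ on $[t_-,t_2]$ as follows. From $t$, draw $s$ with density proportional to $\alpha(t+\Delta_\gamma-s)\sin a(s)$, and then move to $\hat s(s)$, using an independent noise path. The normalizing integral is bounded below. Since $\varepsilon'=\alpha-\gamma\varepsilon$, the action of (\ref{eq:odd}) on $\varphi$, restricted to $[t_-,t_2]$, is
\begin{equation}
\varphi\mapsto Q\varphi+O(\gamma t_2)\sup_{[t_-,t_2]}|\varphi|+o(1)\sup_J|\varphi|.\label{eq:Q}
\end{equation}
The kernel $Q$ is stochastically increasing, because $\alpha$ is log-concave and $\hat s$ is nondecreasing.

We claim that two copies of this chain, started anywhere, can be coupled within $C\gamma^{-1/2}$ steps with probability at least $c$. Choose $\eta\in(0,1)$, independent of $\gamma$, with $e^{\eta t_2}\le\gamma^{-1/2}$. For $t\ge M$, with $M$ large and $\gamma$ small, the law of $s-t$ is close in total variation to that of $\Delta-X$, where $X$ has density $\alpha$ and mean $2$. There are two cases.

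If $\Delta\le2$, Jensen's inequality gives $\E e^{-\eta(\Delta-X)}>1$. Since $\hat s\le s$, the function $\psi(t)=e^{-\eta t}$ satisfies $Q\psi\ge(1+c)\psi$ on $[M,t_2]$. It lies between $e^{-\eta t_2}$ and $C$. By optional stopping, the chain enters $[t_-,M]$ in expected time at most $Ce^{\eta t_2}$.

If $\Delta>2$, we have $\E e^{\eta(\Delta-X)}>1$. Take $\eta'$ small and $\psi(t)=e^{\eta\max(t,M)}$. Then $Q\psi\ge\psi$ on $[t_-,M]$, and $Q\psi\ge(1+c)\psi$ on $[M,t_1-\Delta_\gamma]$. So the expected number of visits to the latter interval, before the chain enters $[t_1-\Delta_\gamma,t_2]$, is at most $Ce^{\eta t_2}$. Each stay in $[t_-,M]$ has bounded expected length, since there the chain advances by $\Delta/2$ with probability at least $c$. Hence it enters $[t_1-\Delta_\gamma,t_2]$ in expected time at most $Ce^{\eta t_2}$.

Couple the two copies so that their order is preserved. Wait for the upper copy in the first case, and for the lower copy in the second. Both then lie in an interval of bounded length. At the next step they can draw the same $s$ with probability at least $c$, from $[\Delta/8,\Delta/4]$ in the first case and from $[t_1-2,t_1-1]$ in the second. This proves the claim.

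Thus $Q^{n}$ reduces oscillations by a factor $1-c$ for some $n=O(\gamma^{-1/2})$. Over these steps the middle term of (\ref{eq:Q}) accumulates to $O(\gamma^{1/2}\log(1/\gamma))$, which is much smaller than $c$ for small $\gamma$. Apply this to $\varphi-\varphi(t_-)$, and recall that constants are preserved up to $o(1)$. We find that $\mathcal L^n$ reduces the oscillation of $\varphi$ on $[t_-,t_2]$ by a factor $1-c/2$, up to $o(1)\sup_J|\varphi|$. Repeat this, and then apply (\ref{eq:odd}) once more. For every sufficiently large $n$, depending on $\gamma$, and then for small $\sigma$, each odd $z$ has a number $\bar\varphi=O(\|z\|)$ with
\begin{equation}
\|\mathcal L^nz-\bar\varphi\,u_c\sin\theta\|\le\|z\|/8.\label{eq:oddgap}
\end{equation}

\emph{Step 5: nonlinear stability.} Let $\Phi_*=S_{\Delta_*}\Phi$. Lemma~\ref{le:neuron} applies, with the same $\tau_\theta$, to all potentials that are uniformly close to $u_*$ together with their time derivatives. The functional $\varepsilon(t-\tau_\theta)$ and its time derivative are bounded, vanish for $t<t_-$, and depend only on $Y|_J$. So Girsanov's formula expands $\Phi_1$ with a quadratic remainder. Since $\mathcal L$ is bounded uniformly in $\sigma$, for fixed $n$ and $\gamma$ we have
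\[
\Phi_*^n(u_*+z)=u_*+\mathcal L^nz+O(\sigma\|z\|)+O_\sigma(\|z\|^2).
\]
Split $z$ into its even and odd parts, $z=z_{\rm e}+z_{\rm o}$. With the same errors,
\[
\Phi_*^n(u_*+z)=\Phi_*^n(u_*+z_{\rm e})+\mathcal L^nz_{\rm o}.
\]
By (\ref{eq:even}), for large $n$ a time shift of size $O(\|z\|)$ brings the first term within $\|z\|/8$ of $u_*$. A rotation through $\bar\varphi$ cancels the term $\bar\varphi u_c\sin\theta$ in (\ref{eq:oddgap}), up to $O(\|z\|^2)$. So for small $\sigma$, and then small $z$, the shifted and rotated image is within $\|z\|/2$ of $u_*$. The new perturbation and its time derivative are uniformly $O(\|z\|+\sigma^2)$, and the step can be repeated. The shifts and rotations are summable, which gives (\ref{eq:stable}). \qed

\medskip
\emph{Proof of (c).} Let $u^l$ be the potentials produced by the input, and $U^l$ those of the sharp limit. We claim that, for each fixed $l$,
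\[
\sup|u^l-e^{-\gamma t}U^l|\to0,\qquad\|u^l-U^l\|\to0 .
\]
For the first layer this follows from (\ref{eq:psp}). Suppose that it holds for layer $l$. Since $\sup U^l<h+V$, Lemma~\ref{le:neuron} applies with $J=[-C,C/\gamma]$ and the unmodified first passage times.

The coefficient of $\cos\theta$ in $U^l$ is bounded below wherever $U^l$ is near $h$. So a neuron outside the closed final arc has $\sup_tU^l<h$. Inside the arc the firing time is monotone in $|\theta|$, and at its continuity points the running maximum of $U^l$ crosses $h$ strictly. Hence, for almost every $\theta$, the noisy passage time converges in probability to the firing time of the sharp limit. Outside the arc it is infinite with probability tending to one. Dominated convergence and (\ref{eq:psp}) give the claim for $l+1$.

If $a_-<a^0<a_+$, Proposition~\ref{pr:sharp} shows that shifts of $U^l$ converge uniformly to $\bar u$. Their profiles then converge too, so the convergence also holds in $\|\cdot\|$. For a fixed large $l$ and small $\gamma,\sigma$, a shift of $u^l$ lies in $\mathcal U$ within $c\delta$ of $\bar u$, and (\ref{eq:even}) applies. If $a^0<a_-$, then $U^l=0$ for some $l$, so $u^l\le h/2$. By Lemma~\ref{le:neuron} this bound persists, and each further layer multiplies the norm by at most $C\sigma$. \qed

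\medskip
We now turn to the speed. The inequality below needs neither fast synapses nor the cosine form of $W$. Let $W$ be any continuous even kernel, with Fourier coefficients $\hat W_n=\int W\cos n\theta\,\d\theta/2\pi$. In a noise-free uniform packet, the $n$th harmonic of a small timing perturbation is multiplied by $\hat W_n/\hat W_0$ in each layer. So the hypothesis $\hat W_n<\hat W_0$ below holds whenever these perturbations decay.

Consider a noise-free even packet in which the neurons with $|\theta|\in E\subset[0,\pi]$ fire once, at times $T(\theta)$ that are bounded below. If its delay is $\Delta$, the threshold condition is
\begin{equation}
h=\int_Ek(\theta,\theta')\,\varepsilon\bigl(\Delta+T(\theta)-T(\theta')\bigr)\,\d\theta'\quad(\theta\in E),\qquad k(\theta,\theta')=\frac{W(\theta-\theta')+W(\theta+\theta')}{2\pi}.\label{eq:thr}
\end{equation}
For the cosine kernel this $k$ is the one used above. Let $\Lambda(E)$ be the largest eigenvalue of $k$ on $L^2(E)$. It depends on which neurons fire, but not on when they fire.

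\begin{theorem}\label{th:speed}
(a) Let $\varepsilon\ge0$ be log-concave and $C^1$, and vanish for $t\le0$. Suppose that $\hat W_0\varepsilon$ first reaches $h$ at time $\Delta_{\rm u}$, with positive slope, and that $\hat W_n<\hat W_0$ for all $n\ge1$. Let (\ref{eq:thr}) hold, with $0<|E|<\pi$ and $k\ge0$ on $E\times E$. Then
\begin{equation}
\Delta-\Delta_{\rm u}\ \ge\ \frac{\varepsilon(\Delta_{\rm u})}{\varepsilon'(\Delta_{\rm u})}\,\log\frac{\hat W_0}{\Lambda(E)}\ >\ 0.\label{eq:speed}
\end{equation}

(b) Assume (\ref{eq:single}) and (\ref{eq:multi}), with $\alpha(t)=te^{-t}$. For small $\gamma$, and then small $\sigma$, the localized packet of Theorem~\ref{th:phases} is strictly slower than the uniform one.

(c) In the sharp limit there are parameters satisfying (\ref{eq:single}) and (\ref{eq:multi}), and a regular synapse $\alpha$, for which $\Delta_{\rm loc}<\Delta_{\rm u}$.
\end{theorem}

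\begin{proof}
(a) Take any $t$ with $\varepsilon(t)>0$ and $\kappa:=\varepsilon'(t)/\varepsilon(t)\ge0$. Log-concavity gives $\varepsilon(s)\le\varepsilon(t)e^{\kappa(s-t)}$ for all $s$. Since $k\ge0$, (\ref{eq:thr}) shows that the bounded positive function $x=e^{-\kappa T}$ satisfies
\[
h\,x(\theta)\le\varepsilon(t)e^{\kappa(\Delta-t)}\int_Ek(\theta,\theta')x(\theta')\,\d\theta'.
\]
Multiplying by $x$ and integrating, we obtain
\begin{equation}
h\le\Lambda(E)\,\varepsilon(t)\,e^{\kappa(\Delta-t)}.\label{eq:tangent}
\end{equation}
On $L^2(0,\pi)$ the kernel $k$ has the eigenfunctions $\cos n\theta$, with eigenvalues $\hat W_n$. Its Rayleigh quotient attains $\hat W_0$ only at constants, and no nonzero constant is supported in $E$. Hence $\Lambda(E)<\hat W_0$. The choice $t=\Delta_{\rm u}$ gives (\ref{eq:speed}).

(b) The function $H$ is log-concave because $\alpha$ is. We have $\hat W_1=W_1/2<W_0$, and $k>0$ on $[0,a_*]^2$ by (\ref{eq:pos}). Part (a) with $\varepsilon=H$ gives $\Delta_{\rm loc}>\Delta_{\rm u}$. By Theorem~\ref{th:phases}, the delays of the noisy packets converge to these values.

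(c) Take $W_0=1$, $W_1=1.9$, $h=1/2$ and $V=1$, so that $a_*=\pi/2$. With $x=\pi/2-\theta\in(0,\pi/2]$,
\[
\pi\bigl[\tfrac12F(\theta,a_*)+\tfrac12f(\theta)-h\bigr]=0.95\sin x-\tfrac12x+0.475\sin2x>0.
\]
Fix $a'\in(a_-,a_*)$. By continuity there are $p<1/2$ and $a''\in(a',a_*)$ with $pF(\theta,a'')+(1-p)f(\theta)>h$ on $[0,a']$. This also holds on $[a',a'']$, where $F(\theta,a'')\ge f(\theta)>h$. So for some $\eta\in(0,1/4)$,
\[
pF(\theta,a'')+(1-p)F\bigl(\theta,(\theta-4a''\eta)_+\bigr)>h\qquad(0\le\theta\le a'').
\]
Let the regular synapses $\alpha_n$ converge weakly to $p\delta_0+(1-p)\delta_1$. Consider the profile $a$ with firing times $T(\theta)=|\theta|/2a''$ on $|\theta|\le a''$. At time $T(\theta)+1-\eta$, the fast component has arrived from the whole arc, and the slow component from at least the arc of half-width $(|\theta|-4a''\eta)_+$. For large $n$ the last inequality therefore gives $\Gamma a(\cdot+1-\eta)\ge a$. Monotonicity and Proposition~\ref{pr:sharp} imply $\Delta_{\rm loc}\le1-\eta$. On the other hand $\Delta_{\rm u}\to1$, because $pW_0<h$.
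\end{proof}

The postsynaptic potential of the LIF neuron with an alpha synapse is log-concave for every $\gamma$, so part (a) applies at any leak. For the cosine kernel and $E=[0,a]$, the number $\Lambda$ is the larger eigenvalue of
\[
\frac1\pi\begin{pmatrix}W_0a&\sqrt{W_0W_1}\,\sin a\\ \sqrt{W_0W_1}\,\sin a&\frac12W_1(a+\sin a\cos a)\end{pmatrix}.
\]
In the sharp limit, the choice $t=\Delta$ in (\ref{eq:tangent}) gives $H(\Delta_{\rm loc})\ge h/\Lambda$, to be compared with $H(\Delta_{\rm u})=h/W_0$. As an example, take the ratio $W_1/W_0=1.5$ used in \cite{HOA}, with $h=W_0/2$. Then $\Lambda\approx0.832\,W_0$, $\Delta_{\rm u}\approx1.68$ and $\Delta_{\rm loc}>2.02$. The localized packet needs at least $20\%$ more time per layer.

These results explain why the pattern sets the speed. The delay of a packet is limited by the largest eigenvalue of the connections among its active neurons, and not by the input to its most strongly driven neuron. Stability of the uniform packet says that the uniform pattern has the largest eigenvalue of all. The mechanism depends on the time course of the synapse, since a second, delayed component can reverse the ordering. This dependence could be tested in iteratively constructed networks \cite{Reyes}, where the experimenter chooses the synaptic current.

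Some questions remain. Our thresholds $\gamma_0$ and $\sigma_0$ are not explicit, and we do not claim that they cover the numerical values used in \cite{HOA}. We have not treated finite layers or packets made of bursts, and we have not proved that every input wider than $a_+$ converges to the uniform packet.

\end{document}
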